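\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Exact Outage Analysis of MIMO-MRC in Doubly Correlated Rician Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the maximum eigenvalue of $XX^\dagger$, where $X$ is an $n\times m$ complex Gaussian matrix with arbitrary mean $\Upsilon$ and positive definite correlation matrices $R$ and $T$ at its two ends. We obtain the cumulative distribution function (c.d.f.) of every ordered eigenvalue from an average of one Toeplitz determinant over the unitary group $U(r)$, where $r=\max\{1,\rank[R-I,\ \Upsilon]\}$. This extends a known result for $n=m=2$, $R=I$ and rank-$1$ mean. It gives the exact outage probability of multiple-input multiple-output maximum-ratio-combining (MIMO-MRC) in doubly correlated Rician fading. When a rank-$1$ mean is aligned with eigenvectors of $R$ and $T$, the maximum eigenvalue c.d.f. is a single series of determinants whose truncation error is at most a Poisson tail. We also give an integral over $U(n)$ for this c.d.f. which holds for every Gaussian matrix having a density. For fixed $r$ and polynomially bounded parameters, the outage probability can be computed to $L$ bits in polynomial time. For unrestricted correlation at both ends, we prove that this task is \#P-hard even when the mean has rank $1$.
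\end{abstract}

\section{Introduction}
Beamforming with maximum-ratio-combining (MRC) is a basic way of using a multiple-input multiple-output (MIMO) link whose channel is known at both terminals. Short links often have a line-of-sight (LoS) path, and compact arrays correlate the scattered field at the transmitter as well as at the receiver. The natural model is therefore the doubly correlated Rician channel. Its outage probability is the cumulative distribution function (c.d.f.) of the maximum eigenvalue of the channel Gram matrix.

Determinantal expressions for this c.d.f. are known for uncorrelated Rician channels \cite{kang,jin} and for doubly correlated Rayleigh channels \cite{mckay,forrester07}. Certain variance profiles and non-circular entries are treated in \cite{auguin,moreno}. Much less is known when a mean and a correlation occur together. For correlation at one end, \cite{ratnarajah} gives expansions in invariant polynomials, and \cite{dm} solves particular dimensions with rank-$1$ mean. Dharmawansa, Kahatapitiya, Atapattu and Tellambura \cite[Theorem 1]{source} give an explicit series for the $2\times2$ channel with rank-$1$ mean and transmit correlation only. For correlation at both ends, \cite{wu} gives an asymptotic outage analysis. We know of no exact and computable expression for doubly correlated Rician channels of general size.

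Here we remove the restrictions of \cite[Theorem 1]{source} on the dimensions, the mean and the receive correlation. Specifically, Theorem~\ref{thm:main} gives the c.d.f. of every ordered eigenvalue through an integral of one Toeplitz determinant over $U(r)$. The integer $r$ counts the receive directions that carry either the mean or the departure of the receive correlation from the identity. It is at most $2$ for an equicorrelated receive array of any size with a rank-$1$ mean, and then the integral reduces to an explicit series. Theorem~\ref{thm:aligned} gives a single series for arbitrary correlation at both ends when a rank-$1$ mean is aligned with their eigenvectors. Theorem~\ref{thm:general} dispenses with the Kronecker structure and with circular symmetry. Finally, Theorem~\ref{thm:cost} shows that receive correlation changes the nature of the problem. For a rank-$1$ mean and polynomially bounded parameters, high-precision evaluation takes polynomial time with correlation at one end, but it is \#P-hard with arbitrary correlation at both ends.

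Several ingredients come from earlier work. We integrate over matrices instead of eigenvalues, as in \cite{dm,source}. Lemma~\ref{lem} is a matrix Laplace inversion, closely related to the Pizzetti formulas of \cite{ck} and to superbosonization \cite{lsz}. Contour integrals for low-rank perturbations are a familiar tool; see, e.g., \cite{dj}. The unitary moments behind Theorem~\ref{thm:aligned} belong to a family computed by Shatashvili \cite{shat}, and we evaluate them by character expansion, as in \cite{sm}. Chen and Xia \cite{cx} recently proved that a rank-$1$ linear term makes trace minimization over the orthogonal group NP-hard. Our hardness result is an analogue for integration, and its proof does not use theirs.

We use the following notation. The transpose, conjugate and conjugate transpose are $(\cdot)^T$, $(\cdot)^*$ and $(\cdot)^\dagger$. We write $\etr(\cdot)=\exp\tr(\cdot)$, $\|\cdot\|$ for the spectral or Euclidean norm, $A\succ0$ for positive definiteness, $(a)_k=a(a+1)\cdots(a+k-1)$, and $\Delta(z)=\prod_{i<j}(z_j-z_i)$. A standard Gaussian matrix has independent $\mathcal{CN}(0,1)$ entries. The Haar probability measure on $U(p)$ is $\dd U$, and
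\[
\kappa_{p,q}=\prod_{j=1}^p\frac{(q-j)!}{(p-j)!},\qquad 1\le p\le q.
\]

\section{CDF of the Maximum Eigenvalue}
We first fix the model and collect the tools, and then state the distributional results.

\begin{definition}\label{def}
Let $n,m\ge1$. A doubly correlated Rician matrix is
\[
X=\Upsilon+R^{1/2}GT^{1/2},
\]
where $\Upsilon\in\mathbb{C}^{n\times m}$, $R\succ0$ is $n\times n$, $T\succ0$ is $m\times m$, and $G$ is standard Gaussian. The eigenvalues of $XX^\dagger$ are $\lambda_1\ge\dots\ge\lambda_n$. For $x>0$, $N(x)$ is the number of them exceeding $x$, and $F_k(x)=\Pr(\lambda_k\le x)$.
\end{definition}

Since $F_k(x)=\Pr(N(x)<k)$, it is the sum of the coefficients of $\xi^0,\dots,\xi^{k-1}$ in the polynomial $\E\,\xi^{N(x)}$. The setting of \cite{source} is $n=m=2$, $R=I$, $\rank\Upsilon=1$ and $k=1$.

We use three standard facts \cite{loggas}. The first is Andr\'eief's identity,
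\[
\int\det[f_i(z_k)]\det[g_j(z_k)]\prod_{k=1}^n\omega(\dd z_k)=n!\det\Big[\int f_ig_j\,\dd\omega\Big]_{i,j=1}^n .
\]
The second is the Harish-Chandra--Itzykson--Zuber (HCIZ) formula: if $A$ and $B$ have simple eigenvalues $a_i$ and $b_j$, then
\[
\int_{U(n)}\etr(AUBU^\dagger)\,\dd U=\prod_{j=1}^{n-1}j!\;\frac{\det[e^{a_ib_j}]}{\Delta(a)\Delta(b)}.
\]
The third is that the upper left $n\times m$ block $Z$ of a Haar matrix in $U(n+m)$ is uniform on $\{\|Z\|<1\}$, a set of volume $\pi^{nm}/\kappa_{n,n+m}$. Substituting $X=\sqrt{x}Z$ in the Gaussian density therefore gives
\begin{equation}\label{ball}
F_1(x)=c(x)\,\E\exp\big(-x\tr(AZBZ^\dagger)+2\sqrt{x}\,\Re\tr(B\Upsilon^\dagger AZ)\big),
\end{equation}
where
\[
A=R^{-1},\quad B=T^{-1},\quad \eta=\tr(A\Upsilon B\Upsilon^\dagger),\quad
c(x)=\frac{x^{nm}e^{-\eta}(\det A)^m(\det B)^n}{\kappa_{n,n+m}}.
\]

The next lemma converts Haar averages into Gaussian ones.

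\begin{lemma}\label{lem}
Let $\Xi$ consist of the first $p$ rows of a Haar matrix in $U(q)$, and let $G$ be $p\times q$ standard Gaussian. Let $f$ be a polynomial, or the exponential of a polynomial of degree at most two, in the real and imaginary parts of a $p\times q$ matrix. Complex coefficients are allowed. Suppose that $\psi$ is holomorphic near $\{S\in\mathbb{C}^{p\times p}:\|S\|\le1/\rho\}$ and that $\psi(S)=\E f(S^{1/2}G)$ for all small $S\succ0$. Then
\[
\E f(\Xi)=\kappa_{p,q}\int_{U(p)}\frac{\etr(D)}{(\det D)^{q-p}}\,\psi(D^{-1})\,\dd U,\qquad D=\rho U.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

\subsection{Arbitrary Mean and Correlation}
Let $1\le r\le n$, and let $P$ be an $n\times r$ matrix with orthonormal columns whose range contains the columns of $R-I$ and of $\Upsilon$. The least possible value is $r=\max\{1,\rank[R-I,\ \Upsilon]\}$. Define the $r\times r$ rational matrix
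\begin{equation}\label{Omega}
\Omega(z)=zP^\dagger\Big[x(R^{-1}-I)-R^{-1/2}\Upsilon(I+zT)^{-1}\Upsilon^\dagger R^{-1/2}\Big]P.
\end{equation}
Fix radii $0<c_-<1/\|T\|$ and $c_+>\|T^{-1}\|$, and let $\rho$ exceed the maximum of $\|\Omega(z)\|$ on the two circles $|z|=c_\pm$. For $D\in\rho\,U(r)$ and $l\in\mathbb{Z}$, put
\begin{equation}\label{g}
g_l^\pm(D)=\frac1{2\pi\ii}\oint_{|z|=c_\pm}\frac{e^{xz}\,z^{-l-1}\,\dd z}{\det(I_m+zT)\,\det\big(I_r-D^{-1}\Omega(z)\big)}.
\end{equation}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
For every $X$ as in Definition~\ref{def}, every $x>0$ and every $\xi\in\mathbb{C}$,
\begin{equation}\label{main}
\E\,\xi^{N(x)}=\kappa_{r,n}\int_{U(r)}\frac{\etr(D)}{(\det D)^{n-r}}
\det\Big[(1-\xi)\,g^+_{j-i}(D)+\xi\,g^-_{j-i}(D)\Big]_{i,j=1}^n\dd U,\qquad D=\rho U.
\end{equation}
In particular, the c.d.f. of the maximum eigenvalue is
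\begin{equation}\label{max}
F_1(x)=\kappa_{r,n}\int_{U(r)}\frac{\etr(D)}{(\det D)^{n-r}}\det\big[g^+_{j-i}(D)\big]_{i,j=1}^n\,\dd U.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The theorem needs no ordering of $n$ and $m$ and no distinctness of eigenvalues. The law of $X$ is unchanged by $(R,T)\mapsto(R/t,tT)$ for $t>0$, so any eigenvalue of $R$ may be normalized to $1$ in order to reduce $r$. Passing to $X^\dagger$ exchanges the two ends.

In the setting of \cite{source} we have $r=1$, and the denominator in \eqref{g} equals $\det(I+z(T+\Upsilon^\dagger\Upsilon/D))$. Taking residues in \eqref{g} gives, for large $\rho$,
\[
F_1(x)=\frac1{2\pi\ii}\oint_{|D|=\rho}\frac{e^D}{D^2}\left[(1-e^{-xs_1})(1-e^{-xs_2})-xs_1s_2\frac{e^{-xs_1}-e^{-xs_2}}{s_2-s_1}\right]\dd D,
\]
where $s_1,s_2$ are the eigenvalues of $(T+\Upsilon^\dagger\Upsilon/D)^{-1}$. One integral of elementary functions thus replaces the nested hypergeometric series of \cite{source}. As a check, $T=I$ and $\Upsilon=0$ give the classical expression $1-(x^2+2)e^{-x}+e^{-2x}$.

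The group integral can also be carried out explicitly in the following doubly correlated case.

\begin{corollary}\label{cor}
Let $n\ge2$, $R^{-1}=I+\delta uu^\dagger$ and $R^{-1/2}\Upsilon=ab^\dagger$, where $\delta>-1$ and $\|u\|=\|a\|=1$. Let $T\succ0$ be arbitrary. Put
\[
\vartheta=1-|u^\dagger a|^2,\qquad \omega_1(z)=\delta xz,\qquad \omega_2(z)=-z\,b^\dagger(I+zT)^{-1}b .
\]
In \eqref{g}, replace $\det(I_r-D^{-1}\Omega)$ by $1-s_1\omega_1-s_2\omega_2+s_3\omega_1\omega_2$. Let $\tau_{jkl}$ be the Taylor coefficient of $s_1^js_2^ks_3^l$ in the resulting $n\times n$ determinant of \eqref{main}. Then
\begin{equation}\label{series}
\E\,\xi^{N(x)}=\sum_{j,k,l\ge0}\frac{\vartheta^l\;{}_2F_1(-j,-k;n+l-1;\vartheta)}{(n)_{j+k+l}\,(n-1)_l}\;\tau_{jkl},
\end{equation}
and the series converges absolutely.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

Each ${}_2F_1$ in \eqref{series} terminates. By residues, each $\tau_{jkl}$ is a polynomial in $\xi$, $x$ and the $e^{-x/t_i}$, where the $t_i$ are the eigenvalues of $T$.

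\subsection{Rank-$1$ Mean Aligned with the Correlation Eigenvectors}
For a general $R$, the integer $r$ may be as large as $n$. A single series is nevertheless available under eigenvector alignment, the configuration singled out in the large Rician factor analysis of \cite{source}.

Let $a_1,\dots,a_n$ and $b_1,\dots,b_m$ be the eigenvalues of $A=R^{-1}$ and $B=T^{-1}$, in any order. Put $p=n+m-1$ and
\[
\alpha=(a_1-a_2,\dots,a_1-a_n,\underbrace{a_1,\dots,a_1}_{m}),\qquad
\beta=(b_1-b_2,\dots,b_1-b_m,\underbrace{b_1,\dots,b_1}_{n}).
\]
Also put $\zeta=a_1\tr B+b_1\tr A-(n+m)a_1b_1$.

\begin{theorem}\label{thm:aligned}
Let $R,T\succ0$ be arbitrary, and let $\Upsilon=uv^\dagger$ with $Au=a_1u$ and $Bv=b_1v$. Then, for $x>0$,
\begin{equation}\label{aligned}
F_1(x)=c(x)\,e^{-\zeta x}\Big(\prod_{j=1}^pj!\Big)\sum_{k=0}^\infty\frac{(x\eta a_1b_1)^k}{(k!)^2}\,
\frac{\det\big[\int_0^1s^ke^{-sx\alpha_i\beta_j}\dd s\big]_{i,j=1}^p}{\Delta(-x\alpha)\Delta(\beta)}.
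\end{equation}
The last quotient is extended by continuity to repeated arguments, so that repeated rows and columns become derivatives. The $k$th term, including the prefactor, lies in $[0,e^{-\eta}\eta^k/k!]$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:aligned}.
\end{proof}

For $n=m=1$, \eqref{aligned} is the usual Poisson mixture for the non-central chi-square law.

\subsection{General Gaussian Matrices}
The last formula of this section allows any variance profile, any non-singular correlation between the entries, and non-circular entries.

\begin{theorem}\label{thm:general}
Let the real and imaginary parts of $X\in\mathbb{C}^{n\times m}$ be jointly Gaussian with non-singular covariance. Let $y$ stack $\mathrm{vec}\,X$ on $\mathrm{vec}\,X^*$, and put $\nu=\E y$ and $C=\E(y-\nu)(y-\nu)^\dagger$. For an $n\times n$ matrix $D$, write $\widehat D=\diag(I_m\otimes D,\,I_m\otimes D^T)$. Then, for $x>0$ and $\rho>\|C^{-1}\|$,
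\[
\Pr(\|X\|^2\le x)=\int_{U(n)}\frac{\etr(xD)}{(\det D)^m}\,
\frac{\exp\big(-\frac12\nu^\dagger(C+\widehat D^{-1})^{-1}\nu\big)}{\det(C+\widehat D^{-1})^{1/2}}\,\dd U,\qquad D=\rho U.
\]
The square root is the product of the principal square roots of the eigenvalues.
\end{theorem}
\begin{proof}
Let $\phi$ be the density of $X$. As in \eqref{ball}, the probability equals $x^{nm}\kappa_{n,n+m}^{-1}\E f(\Xi)$, where $\Xi$ is $n\times(n+m)$, $Z$ consists of its first $m$ columns, and $f(\Xi)=\pi^{nm}\phi(\sqrt xZ)$. For an independent $n\times m$ standard Gaussian $G$, the number $\E\phi(\sqrt xS^{1/2}G)$ is the density of $X-\sqrt xS^{1/2}G$ at zero. Hence
\[
\psi(S)=\det(C+x\widehat S)^{-1/2}\exp\big(-\tfrac12\nu^\dagger(C+x\widehat S)^{-1}\nu\big).
\]
If $x\|S\|\|C^{-1}\|<1$, then $C+x\widehat S$ has positive definite Hermitian part, so $\psi$ is holomorphic there with the stated branch. Apply Lemma~\ref{lem} with radius $x\rho$.
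\end{proof}

\section{Performance of MIMO Beamforming}
Consider $m$ transmit and $n$ receive antennas, with channel
\[
H=\sqrt{\frac K{K+1}}\,\bar H+\sqrt{\frac1{K+1}}\,R^{1/2}GT_0^{1/2}.
\]
Here $K$ is the Rician factor, $\bar H$ is the LoS matrix, and $R,T_0\succ0$ are the receive and transmit correlations. With white noise, perfect channel knowledge and transmit signal-to-noise ratio (SNR) $\bar\gamma$, the output SNR of MIMO-MRC is $\bar\gamma\lambda_1$ \cite{kang}.

\subsection{Outage Probability}
At threshold $\gamma_{\rm th}$, the outage probability is
\[
P_{\rm out}=F_1(\gamma_{\rm th}/\bar\gamma),\qquad \Upsilon=\sqrt{K/(K+1)}\,\bar H,\quad T=T_0/(K+1).
\]
Likewise, $F_k$ gives the outage of the $k$th eigenmode under a fixed power allocation. For a rank-$1$ $\bar H$ in any direction and any $T_0\succ0$, three cases are of particular interest.
\begin{enumerate}
\item If the receive antennas are uncorrelated, then $r=1$ for all $n$ and $m$.
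\item If $n=2$, or if the receive antennas are equicorrelated, then $R$ is a multiple of the identity plus a matrix of rank at most one. Corollary~\ref{cor} applies after rescaling.
\item Suppose that the receive antennas are uncorrelated and that $s$ Gaussian interferers with fixed, known signatures are present. Whitening the noise gives $\rank(R-I)\le s$, so $r\le s+1$.
\end{enumerate}

\subsection{The Effect of $K$}
We have $\eta=K\tr(R^{-1}\bar HT_0^{-1}\bar H^\dagger)$. In the aligned case, the terms of \eqref{aligned} with $k\ge k_0$ sum to at most $\eta^{k_0}/k_0!\le(e\eta/k_0)^{k_0}$. Keeping $k_0\ge\max\{2e\eta,L\}$ terms therefore gives an error of at most $2^{-L}$ at every SNR. The number of terms needed grows at most linearly in $K$.

\subsection{The Cost of Receive Correlation}
It is natural to ask whether an efficient formula exists for every rank-$1$ LoS path and every pair of correlations. To make this precise, consider the following \emph{evaluation problem}. The input consists of $R,T,\Upsilon,x$ with rational real and imaginary parts, an index $k$, and an integer $L$ in unary, such that
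\[
x,\ \|\Upsilon\|,\ \|R^{\pm1}\|,\ \|T^{\pm1}\|\le L.
\]
The output is a rational number within $2^{-L}$ of $F_k(x)$.

\begin{theorem}\label{thm:cost}
(a) For every fixed bound on $\rank[R-I,\ \Upsilon]$, the evaluation problem is solvable in deterministic polynomial time.

(b) Without that bound it is \#P-hard under polynomial-time Turing reductions, even when $k=1$, $n=m$, $R$ and $T$ are diagonal, and $\Upsilon$ is real of rank one.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cost}.
\end{proof}

Thus, unless all \#P functions are computable in polynomial time, no formula that can be evaluated to $L$ bits in polynomial time covers all doubly correlated channels with rank-$1$ mean. Part (b) concerns exponentially small errors and does not exclude Monte Carlo estimation. The algorithm in part (a) uses extended precision, since the integrand in \eqref{main} oscillates.

\section{Conclusion}
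We have expressed the distribution of every ordered eigenvalue of a doubly correlated Rician channel, with positive definite correlations, through a Toeplitz determinant averaged over $U(r)$. For a rank-$1$ LoS path, explicit outage series hold when the receive array is equicorrelated or when the path is aligned with the correlation eigenvectors. High-precision evaluation takes polynomial time for fixed $r$ and polynomially bounded parameters. With arbitrary correlation at both ends, a single LoS path already makes it \#P-hard.

\appendices
\section{Proof of Lemma \ref{lem}}\label{app:lem}
Write $f=\sum_jf_j$ with $f_j$ homogeneous of degree $j$. Odd terms have zero mean under both laws. By Wick's formula, $\psi_k(S)=\E f_{2k}(S^{1/2}G)$ is a homogeneous polynomial of degree $k$ in $S$. Since $\sum_j|f_j(Y)|\le C_0e^{C_0\|Y\|^2}$ for some $C_0$, we have $\psi=\sum_k\psi_k$ for small $S\succ0$. This is therefore the homogeneous expansion of $\psi$, and it converges uniformly on $\|S\|\le1/\rho$. It suffices to treat each pair $f_{2k},\psi_k$.

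For Haar $V\in U(q)$, the polynomial $Y\mapsto\E f_{2k}(YV)$ is right invariant. By the first fundamental theorem of invariant theory, it equals $h(YY^\dagger)$ for a polynomial $h$. In particular $\E f_{2k}(\Xi)=h(I)$. Put $\Pi(W)=(\det W)^{q-p}h(W)$ and $\partial=[\partial/\partial D_{ji}]_{i,j}$. For $D\succ0$, the Wishart density gives
\[
\frac{\psi_k(D^{-1})}{(\det D)^{q}}=\frac1{\tilde\Gamma_p(q)}\int_{W\succ0}\etr(-DW)\,\Pi(W)\,\dd W=\frac1{\kappa_{p,q}}\,\Pi(-\partial)(\det D)^{-p}.
\]
Here $\tilde\Gamma_p$ is the complex multivariate gamma function, and $\kappa_{p,q}=\tilde\Gamma_p(q)/\tilde\Gamma_p(p)$. The outer expressions are rational in $D$, so they agree for all invertible $D$.

On the closed manifold $\rho\,U(p)$, the invariant form $(\det D)^{-p}\bigwedge\dd D_{ij}$ is a non-zero constant multiple of $\dd U$. For holomorphic $g$, the form $(\partial g/\partial D_{kl})\bigwedge\dd D_{ij}$ is exact. Stokes' theorem thus permits integration by parts, and
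\[
\kappa_{p,q}\int\frac{\etr(D)\,\psi_k(D^{-1})}{(\det D)^{q-p}}\,\dd U=\int\Pi(\partial)\etr(D)\,\dd U=\Pi(I)\int\etr(\rho U)\,\dd U=h(I).
\]
The last integral equals $1$ by invariance under $U\mapsto e^{\ii\theta}U$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Put $Y=R^{-1/2}X$ and $M=xR^{-1}-YY^\dagger$. This matrix is congruent to $xI-XX^\dagger$. Hence it is almost surely invertible, and its number $n_-(M)$ of negative eigenvalues equals $N(x)$.

\emph{Step 1: a formula for the inertia.} First let $M$ be a fixed Hermitian matrix with distinct eigenvalues $h_i$. Let $G_0$ be Hermitian with density proportional to $\etr(-G_0^2/2)$, and let $p_\epsilon$ be the $\mathcal N(0,\epsilon)$ density. The unordered eigenvalues of $M+\sqrt\epsilon G_0$ have density $\Delta(y)\det[p_\epsilon(y_j-h_i)]/(n!\Delta(h))$ \cite{johansson}. Set $\chi(y)=1$ for $y>0$ and $\chi(y)=\xi$ for $y<0$. Andr\'eief's identity gives
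\[
\E\,\xi^{n_-(M+\sqrt\epsilon G_0)}=\frac1{\Delta(h)}\det\Big[\int y^{j-1}\chi(y)p_\epsilon(y-h_i)\,\dd y\Big].
\]
For every real $c$,
\[
p_\epsilon(y-h)=\frac1{2\pi\ii}\int_{c+\ii\mathbb R}e^{z(h-y)+\epsilon z^2/2}\,\dd z.
\]
Use $c=c_-$ for $y>0$ and $c=-c_-$ for $y<0$, and integrate over $y$. The $(i,j)$ entry becomes $(j-1)!\int z^{-j}e^{zh_i+\epsilon z^2/2}\omega(\dd z)$, where
\[
\int(\cdot)\,\omega(\dd z)=\frac1{2\pi\ii}\Big(\int_{c_-+\ii\mathbb R}-\;\xi\int_{-c_-+\ii\mathbb R}\Big)(\cdot)\,\dd z
\]
and both lines are oriented upwards. Apply Andr\'eief's identity in reverse, and then the HCIZ formula. If $v_1,\dots,v_n$ are the columns of a Haar matrix $V\in U(n)$, we get
\begin{equation}\label{inertia}
\E\,\xi^{n_-(M+\sqrt\epsilon G_0)}=\frac1{n!}\,\E_V\int\det[z_k^{i-1}]\det[z_k^{-j}]\prod_{k=1}^ne^{z_kv_k^\dagger Mv_k+\epsilon z_k^2/2}\,\omega(\dd z_k).
\end{equation}
Both sides are continuous in $M$, so \eqref{inertia} holds for every Hermitian $M$.

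\emph{Step 2: the average over $X$.} On the contours,
\[
\prod_k\big|e^{z_kv_k^\dagger Mv_k}\big|\le\exp\big(c_-x\tr R^{-1}+c_-\tr YY^\dagger\big).
\]
This has finite mean because $c_-\|T\|<1$, so Fubini's theorem applies. For fixed $V$, the rows $v_k^\dagger Y$ are independent Gaussian vectors with covariance $T$ and means $v_k^\dagger R^{-1/2}\Upsilon$. Averaging over $X$ therefore replaces $e^{z_kv_k^\dagger Mv_k}$ by $\phi(z_k,v_k)$, where
\[
\phi(z,v)=\frac{\exp\big(xz\,v^\dagger R^{-1}v-z\,v^\dagger R^{-1/2}\Upsilon(I+zT)^{-1}\Upsilon^\dagger R^{-1/2}v\big)}{\det(I+zT)}.
\]

\emph{Step 3: closing the contours.} For fixed $V$, the resulting integral is a finite linear combination of products of integrals $\int z^le^{\epsilon z^2/2}\phi(z,v_k)\,\omega(\dd z)$ with $l\in\mathbb Z$. The singularities of $\phi$ are the eigenvalues of $-T^{-1}$, which lie in $(-c_+,-c_-)$. Outside a neighbourhood of them, $z(I+zT)^{-1}$ is bounded. Hence, uniformly in unit vectors $v$,
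\[
|\phi(z,v)|\le C_0\exp(x\,v^\dagger R^{-1}v\;\Re z),\qquad 1/\|R\|\le v^\dagger R^{-1}v\le\|R^{-1}\|.
\]
Rotate the upper and lower halves of each vertical line, about its real point, to the directions $e^{\pm2\pi\ii/3}$. No singularity is crossed, and $e^{\epsilon z^2/2}$ has Gaussian decay in the sectors swept out. On the new rays, $\Re z^2$ is bounded above and $\phi$ decays exponentially, uniformly in $v$.

We may now let $\epsilon\to0$ by dominated convergence. The left side tends to $\E\,\xi^{N(x)}$, since $M$ is almost surely invertible. The same bound on $\phi$ allows both contours to be closed to the left. The contour through $c_-$ encloses $0$ and all singularities of $\phi$, while the contour through $-c_-$ encloses only the latter. Thus $\omega$ may be replaced by $\omega'$, where
\[
\int(\cdot)\,\omega'(\dd z)=\frac1{2\pi\ii}\Big((1-\xi)\oint_{|z|=c_+}+\;\xi\oint_{|z|=c_-}\Big)(\cdot)\,\dd z.
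\]
We have shown that
\begin{equation}\label{closed}
\E\,\xi^{N(x)}=\frac1{n!}\int\det[z_k^{i-1}]\det[z_k^{-j}]\;\E_V\Big[\prod_k\phi(z_k,v_k)\Big]\prod_k\omega'(\dd z_k).
\end{equation}

\emph{Step 4: the average over $V$.} The range of $P$ is invariant under $R$, and $R$ is the identity on its orthogonal complement. That range therefore contains the columns of $R^{-1}-I$ and of $R^{-1/2}\Upsilon$. With $w_k=P^\dagger v_k$, it follows that
\[
\phi(z,v_k)=\frac{e^{xz}}{\det(I+zT)}\exp\big(w_k^\dagger\Omega(z)w_k\big).
\]
The matrix $[w_1,\dots,w_n]=P^\dagger V$ is distributed as $r$ rows of a Haar matrix. Apply Lemma~\ref{lem} with $(p,q)=(r,n)$ and
\[
f=\exp\sum_kw_k^\dagger\Omega(z_k)w_k,\qquad \psi(S)=\prod_k\det\big(I-S\Omega(z_k)\big)^{-1}.
\]
The choice of $\rho$ makes $\psi$ holomorphic on the required set. Insert the result in \eqref{closed} and exchange the compact integrals. For fixed $D$, the weight is a product over $k$, and Andr\'eief's identity gives \eqref{main}. Setting $\xi=0$ gives \eqref{max}. \qed

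\section{Proof of Corollary \ref{cor}}\label{app:cor}
Take $r=2$, with the range of $P$ containing $u$ and $a$. After a choice of basis and phases, we may write $u=(1,0)^T$ and $a=(\sqrt{1-\vartheta},\sqrt\vartheta)^T$ in that range. Then $\Omega=\omega_1uu^\dagger+\omega_2aa^\dagger$, and
\[
\det(I-S\Omega)=1-s_1\omega_1-s_2\omega_2+s_3\omega_1\omega_2,\qquad s_1=u^\dagger Su,\quad s_2=a^\dagger Sa,\quad s_3=\vartheta\det S.
\]
For $S=D^{-1}$ and large $\rho$, the Taylor series in $s_1,s_2,s_3$ converges absolutely and uniformly, so it may be integrated termwise.

Let $\mathcal L_n(\psi)$ be the right side of Lemma~\ref{lem} for $(p,q)=(2,n)$. Since $\kappa_{2,n}=(n-1)!(n-2)!$,
\begin{equation}\label{shift}
\mathcal L_n(s_1^js_2^ks_3^l)=\frac{\vartheta^l}{(n)_l(n-1)_l}\,\mathcal L_{n+l}(s_1^js_2^k).
\end{equation}
The lemma also gives, for Haar $V\in U(n)$,
\[
j!\,k!\,\mathcal L_n(s_1^js_2^k)=\E\,|V_{11}|^{2j}\,\big|\sqrt{1-\vartheta}\,V_{12}+\sqrt\vartheta\,V_{22}\big|^{2k}.
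\]
The variable $t=|V_{12}|^2$ has the $\mathrm{Beta}(1,n-1)$ law. Given $t$, the variables $|V_{11}|^2/(1-t)$ and $|V_{22}|^2/(1-t)$ are independent, each with $i$th moment $i!/(n-1)_i$. Average first over the phase of the second row and then use these moments. This gives
\[
\mathcal L_n(s_1^js_2^k)=\frac1{(n)_{j+k}}\sum_{i=0}^k\binom ki(1-\vartheta)^{k-i}\vartheta^i\,\frac{(n-1+j)_i}{(n-1)_i}=\frac{{}_2F_1(-j,-k;n-1;\vartheta)}{(n)_{j+k}},
\]
by Pfaff's transformation. Together with \eqref{shift}, this proves \eqref{series}. \qed

\section{Proof of Theorem \ref{thm:aligned}}\label{app:aligned}
After unitary changes of basis, $A$ and $B$ are diagonal, $\Upsilon_{11}\ge0$, and all other entries of $\Upsilon$ vanish. Let $U\in U(p+1)$ be the Haar matrix with corner $Z$. The linear term in \eqref{ball} is $2\sqrt{x\eta a_1b_1}\,\Re U_{11}$. Averaging over a global phase of $U$ gives
\begin{equation}\label{poisson}
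F_1(x)=c(x)\sum_{k\ge0}\frac{(x\eta a_1b_1)^k}{(k!)^2}\,\E\big[|U_{11}|^{2k}\etr(-xAZBZ^\dagger)\big].
\end{equation}
Undoing the substitution that led to \eqref{ball}, we see that the $k$th term equals
\[
e^{-\eta}\frac{\eta^k}{(k!)^2}\,\E\big[|G_{11}|^{2k}\,\mathbf 1\{\|R^{1/2}GT^{1/2}\|^2\le x\}\big].
\]
Since $\E|G_{11}|^{2k}=k!$, it lies in the stated interval.

Let $U'$ be $U$ without its first row and column. Unitarity gives $|U_{11}|=|\det U'|$. Regard $\alpha$ and $\beta$ as diagonal matrices. Then $a_1I-(A\oplus0_m)=0\oplus\alpha$ and $b_1I-(B\oplus0_n)=0\oplus\beta$, so
\[
\tr(AZBZ^\dagger)=\zeta+\tr(\alpha U'\beta U'^\dagger).
\]

For a partition $\mu$ with at most $p$ parts, let $s_\mu$ be the Schur function, $d_\mu=s_\mu(I_p)$ and $l_i=\mu_i+p-i$. We use the standard identities \cite{james}
\[
\etr(M)=\sum_\mu\frac{d_\mu\prod_{j<p}j!}{\prod_il_i!}\,s_\mu(M),\qquad
\int s_\mu(M_1VM_2V^\dagger)\,\dd V=\frac{s_\mu(M_1)s_\mu(M_2)}{s_\mu(I)}.
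\]
The law of $U'$ is invariant under $U(p)$ on both sides. Applying the second identity twice gives
\[
\E\big[|\det U'|^{2k}s_\mu(\alpha U'\beta U'^\dagger)\big]=\frac{s_\mu(\alpha)s_\mu(\beta)}{d_\mu^2}\,\E\,s_{\mu+k}(U'U'^\dagger),
\]
where $\mu+k=(\mu_1+k,\dots,\mu_p+k)$. Now apply it in $U(p+1)$ with $M_1=M_2=0\oplus I_p$. By Weyl's dimension formula,
\[
\E\,s_{\mu+k}(U'U'^\dagger)=\frac{d_\mu^2}{s_{\mu+k}(I_{p+1})}=\frac{p!\,d_\mu}{\prod_i(l_i+k+1)}.
\]
Consequently
\[
\E\big[|\det U'|^{2k}\etr(-x\alpha U'\beta U'^\dagger)\big]=\prod_{j=1}^pj!\;\sum_\mu\frac{s_\mu(-x\alpha)s_\mu(\beta)}{\prod_il_i!\,(l_i+k+1)}.
\]
We have $\sum_lt^l/(l!(l+k+1))=\int_0^1s^ke^{st}\dd s$. By the Cauchy--Binet formula, the sum over $\mu$ is therefore the determinant quotient in \eqref{aligned}. Substitution in \eqref{poisson} completes the proof. \qed

\section{Proof of Theorem \ref{thm:cost}}\label{app:cost}
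\subsection{The Algorithm}
Let $\Lambda\ge\max\{L,n,m\}$ be the input length. Take $c_-=1/(2L)$ and $c_+=2L$. If $|z|$ is within a factor $3/2$ of either radius, then $\|(I+zT)^{-1}\|\le4$ and $\|\Omega(z)\|\le\Lambda^{O(1)}$. Choose $1\le\rho\le\Lambda^{O(1)}$ to be at least four times the latter bound.

Parameterize the circles by their angles and $U(r)$ by its $r^2$ Euler angles \cite{loggas}. The entries of $U^{\pm1}$ and the Haar density are trigonometric polynomials in these angles. In a complex neighbourhood of the angle ranges depending only on $r$, we have $\|U^{\pm1}\|\le2$, and hence $\|D^{-1}\Omega(z)\|\le1/2$. For $|\xi|\le1$, the integrands in \eqref{g} and \eqref{main} are thus holomorphic there and bounded by $\exp(\Lambda^{O(1)})$.

Gauss--Legendre quadrature with $d$ nodes per angle then has error at most $\exp(\Lambda^{O(1)}-c_rd)$, for some $c_r>0$. Polynomially many nodes and working bits suffice, and the number of angles is fixed. The coefficients in $\xi$ are recovered from the values at the $(n+1)$th roots of unity. This proves (a).

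\subsection{The Reduction}
Counting perfect matchings in $3$-regular bipartite graphs is \#P-hard \cite{dl}. We use the correlation matrices to encode the edges of such a graph, and the mean to remove all terms other than perfect matchings.

\emph{Step 1: the instance.} Replace each edge $e$, from a left vertex $o$ to a right vertex $w$, by a path $o,w_e,o_e,w'_e,o'_e,w$. This preserves the number of perfect matchings. Colour the left vertices with three colours as follows. Every original left vertex gets colour $1$. The three vertices $o'_e$ adjacent to an original right vertex get distinct colours. Each $o_e$ gets a colour different from those of $o$ and $o'_e$. Then the neighbours of every right vertex have distinct colours.

Label each side by $1,\dots,q$ and put $n=m=2q$. Below, ``polynomial'' and $\mathrm{poly}$ refer to $q$. Assign the index $i\in\{1,\dots,n\}$ to the left vertex $\lceil i/2\rceil$, and let $\mathcal N_i$ be the neighbourhood of that vertex. Since $|\mathcal N_i|\le3$, we may write
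\[
\prod_{w'\in\mathcal N_i}(w-w')^2=\sum_{l=0}^6c_{il}w^l,\qquad |c_{il}|\le(q+1)^6.
\]
With $M=14n(q+1)^{12}+1$, define the polynomially bounded integers
\[
a_i=iM^6+\sum_{l=1}^6c_{il}M^{6-l},\qquad b_w=\sum_{l=1}^6w^lM^l\quad(0\le w\le q).
\]
They satisfy $0<a_1<\dots<a_n$ and $0=b_0<b_1<\dots<b_q$.

For a map $\sigma:\{1,\dots,n\}\to\{0,\dots,q\}$, put $\omega(\sigma)=\sum_ia_ib_{\sigma(i)}$. Call $\sigma$ \emph{admissible} if $\sigma(i)\in\mathcal N_i$ for all $i$. As a formal polynomial in $M$, $\omega(\sigma)$ has integer coefficients of modulus less than $M/2$. These are therefore its balanced base-$M$ digits. The digit of $M^6$ is
\[
\sum_i\prod_{w'\in\mathcal N_i}(\sigma(i)-w')^2-\sum_ic_{i0}.
\]
Call an integer \emph{selected} if its digit of $M^6$ is $-\sum_ic_{i0}$. Then $\sigma$ is admissible exactly when $\omega(\sigma)$ is selected.

Let $A=\diag(a_1,\dots,a_n)$, $B=\diag(b_1,b_1,\dots,b_q,b_q)$ and $v=(1,0,\dots,1,0)^T$. Let $u\in\mathbb Q^n$ be non-zero, with bounded entries of polynomial bit length; it will be chosen in Step 5. With $Z$ as in \eqref{ball}, put
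\[
\varphi=\tr(AZBZ^\dagger),\qquad \ell=\Re(u^TZv),\qquad \Phi_k(t)=\E\big[e^{t\varphi}\ell^k\big].
\]

\emph{Step 2: exact moments from the c.d.f.} Query $F_1$ at $R=A^{-1}$, $T=B^{-1}$, $\Upsilon=\frac s2Ruv^TT$ and $x=y^2$, for rational $y,s\in(0,1]$. These inputs have the form stated in (b), and their norms are polynomially bounded. By \eqref{ball}, division by $c(x)$ gives $\E\exp(-y^2\varphi+ys\ell)$. This entire function is bounded by $2^{\mathrm{poly}}$ for $|y|,|s|\le1$. Its coefficient of $y^{2j+k}s^k$ is $(-1)^j\E[\varphi^j\ell^k]/(j!k!)$.

For polynomial $d$, interpolate this function on $\{\epsilon,2\epsilon,\dots,d\epsilon\}^2$, where $\epsilon<1/(2d)$. By Cauchy's estimates, the coefficients of the interpolant differ from the corresponding Taylor coefficients by at most $\epsilon\,2^{\mathrm{poly}}$. Errors in the queried values are amplified by at most $\epsilon^{-2d-2n^2}2^{\mathrm{poly}}$. Choose $\log(1/\epsilon)$, and then $L$, as large enough polynomials. We obtain $\E[\varphi^j\ell^k]$ to any polynomial number of bits, for all polynomially bounded $j$ and $k$.

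By the Weingarten formula \cite{cs}, a Haar moment on $U(N)$ vanishes unless it has equal degrees $h$ in $U$ and $U^*$. In that case it is an integer combination of the numbers $1/(h!\prod_i(N-i+1)_{\mu_i})$, where $\mu$ runs over partitions of $h$ with at most $N$ parts. Its denominator divides $h!\,((N+h)!)^N$. Hence $\E[\varphi^j\ell^k]$ has a known denominator of polynomial bit length, and rounding recovers it exactly.

\emph{Step 3: separating the exponentials.} Put $N=2n$, $\mathsf A=A\oplus0_n$, $\mathsf B=B\oplus0_n$ and $Y=U\mathsf BU^\dagger$, where $U\in U(N)$ is the Haar matrix with corner $Z$. Pad $u$ and $v$ with zeros. Then $\varphi=\tr(\mathsf AY)$ and $\ell=\Re(u^\dagger Uv)$.

For $1\le w\le q$, the spectral projector $P_w$ of $Y$ at $b_w$ has rank two and is a polynomial of degree $q$ in $Y$. Given $Y$, the vector $Uv$ is a sum of independent uniform unit vectors, one in the range of each $P_w$. The uniform law on the unit sphere of $\mathbb R^4$ has radial characteristic function $\mathcal J(s)=2J_1(s)/s$, where $J_1$ is the Bessel function. Therefore
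\begin{equation}\label{bessel}
\E[e^{\ii s\ell}\mid Y]=\prod_{w=1}^q\mathcal J\Big(s\sqrt{u^\dagger P_wu}\Big).
\end{equation}
As $\mathcal J$ is even and entire, $h_k(Y)=\E[\ell^k\mid Y]$ is a polynomial of degree at most $qk$ in the entries of $Y$.

Consequently $\Phi_k(t)$ is a linear combination of derivatives of $\E\etr(CY)$ of order at most $qk$, taken in the entries of $C$ at $C=t\mathsf A$. By residues and continuity, the HCIZ formula can be written, for every complex matrix $C$, as
\[
\E\etr(CY)=\prod_{j<N}j!\;\det\left[\frac1{(2\pi\ii)^2}\oint\!\!\oint\frac{e^{zz'}z^{i-1}z'^{\,j-1}\,\dd z\,\dd z'}{\det(zI-C)\det(z'I-\mathsf B)}\right]_{i,j=1}^N,
\]
where the contours enclose the spectra. Differentiate, set $C=t\mathsf A$, replace $z$ by $tz$, and take residues. All poles have polynomial order and lie at polynomially bounded non-negative integers. Thus, for polynomially bounded $k$ and a polynomial bound $d_1$,
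\begin{equation}\label{exppoly}
\Phi_k(t)=\sum_{\omega=0}^{d_1}\sum_{l=-d_1}^{d_1}\gamma_k(\omega,l)\,t^le^{\omega t}.
\end{equation}
The function $t^{d_1}\Phi_k(t)$ is annihilated by $\prod_{\omega=0}^{d_1}(\dd/\dd t-\omega)^{2d_1+1}$. Its first $(d_1+1)(2d_1+1)$ Taylor coefficients therefore determine the $\gamma_k(\omega,l)$ through a non-singular rational linear system. By Step 2, we can compute all of them exactly in polynomial time.

\emph{Step 4: the selected coefficients.} We apply stationary phase \cite[Sec. 7.7]{hormander} to $\Phi_k(t)=\E[e^{t\tr(\mathsf AY)}h_k(Y)]$ as $t\to\ii\infty$, on the unitary orbit of $\mathsf B$. The critical points are the matrices $Y$ that commute with $\mathsf A$. They have the form $\diag(b_{\sigma(1)},\dots,b_{\sigma(n)})\oplus Y'$, where $\sigma$ takes each non-zero value at most twice, and the critical value is $\omega(\sigma)$. From now on only such maps $\sigma$ are considered.

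At a critical point, take a common eigenbasis of $\mathsf A$ and $Y$, with eigenvalues $\mathsf a_i$ and $y_i$. Use the chart $e^\Theta Ye^{-\Theta}$, where $\Theta$ is skew-Hermitian and $\Theta_{ij}=0$ when $y_i=y_j$. In this chart the phase is
\[
\omega(\sigma)-\sum_{y_i>y_j}(\mathsf a_i-\mathsf a_j)(y_i-y_j)|\Theta_{ij}|^2+O(\|\Theta\|^3).
\]
The null directions of the Hessian are exactly those tangent to the critical set. Hence each critical component contributes $e^{\omega(\sigma)t}$ times a full asymptotic series in $1/t$. A non-zero trigonometric polynomial cannot tend to zero, so the total expansion agrees with \eqref{exppoly} term by term.

Suppose that $\sigma$ never takes the value $0$, as is the case when it is admissible. Then $\sigma$ is two-to-one onto $\{1,\dots,q\}$ and $Y'=0$, so the critical point $Y_\sigma$ is isolated. There are $d_0=n^2+2q(q-1)$ complex coordinates, and each contributes a factor $\pi/(t(\mathsf a_i-\mathsf a_j)(y_i-y_j))$. The contribution of $Y_\sigma$ is thus
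\[
C_1\,W(\sigma)\,t^{-d_0}e^{\omega(\sigma)t}\big(h_k(Y_\sigma)+O(1/t)\big),\qquad
W(\sigma)=\prod_{\sigma(i)>\sigma(j)}\frac1{a_i-a_j}.
\]
The constant $C_1\ne0$ collects $\pi^{d_0}$, $\prod_ia_i^{-n}$, $\prod_{y_i>y_j}(y_i-y_j)^{-1}$ and the density of the invariant measure at $\Theta=0$. It is independent of $k$. It is also independent of $\sigma$, because these charts are conjugate under permutation matrices.

By the rearrangement inequality, $\sigma_*(i)=\lceil i/2\rceil$ is the unique maximizer of $\omega(\sigma)$. Hence $\gamma_0(\omega(\sigma_*),-d_0)=C_1W(\sigma_*)$, and we can compute exactly
\[
S_k=\frac{\sum_{\omega\ \mathrm{selected}}\gamma_k(\omega,-d_0)}{\gamma_0(\omega(\sigma_*),-d_0)}=\sum_{\sigma\ \mathrm{admissible}}\frac{W(\sigma)}{W(\sigma_*)}\,h_k(Y_\sigma).
\]
By \eqref{bessel},
\begin{equation}\label{sum}
\sum_{k\ge0}\frac{\ii^kS_k}{k!}=\sum_{\sigma\ \mathrm{admissible}}\frac{W(\sigma)}{W(\sigma_*)}\prod_{w=1}^q\mathcal J\Big(\Big(\sum_{i:\,\sigma(i)=w}u_i^2\Big)^{1/2}\Big).
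\end{equation}

\emph{Step 5: choosing the mean.} To three decimals, the first positive zeros $j_1,\dots,j_6$ of $J_1$ are $3.832$, $7.016$, $10.173$, $13.324$, $16.471$ and $19.616$ \cite[Table 9.5]{as}. Define $\theta_1,\theta_2,\theta_3>0$ by
\[
\theta_1^2+\theta_2^2=j_3^2,\qquad\theta_1^2+\theta_3^2=j_4^2,\qquad\theta_2^2+\theta_3^2=j_5^2.
\]
Then $\sqrt2\theta_1\in(3,3.2)$, $\sqrt2\theta_2\in(14,14.1)$ and $\sqrt2\theta_3\in(18.5,18.7)$. None of these is a zero of $J_1$. Thus $\mathcal J((\theta_c^2+\theta_{c'}^2)^{1/2})$ vanishes exactly when $c\ne c'$.

Evaluate the right side of \eqref{sum} at $u_i=\theta_{c(\lceil i/2\rceil)}$, where $c(\cdot)$ is the colouring. For admissible $\sigma$, the two indices sent to $w$ belong to neighbours of $w$. If these neighbours are distinct, they have different colours and the term vanishes. The surviving maps are therefore constant on each pair $\{2o-1,2o\}$, and they correspond bijectively to the perfect matchings. For such a map, any two left vertices contribute four factors to $W(\sigma)$, whose product does not depend on their order. Hence $W(\sigma)=W(\sigma_*)$, and the right side of \eqref{sum} equals
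\[
(\text{number of perfect matchings})\times\prod_{o=1}^q\mathcal J\big(\sqrt2\,\theta_{c(o)}\big).
\]
The last product has modulus at least $2^{-O(q)}$.

It remains to control rounding. The zeros of $J_1$ are simple, so the $\theta_c$ and this product can be computed to polynomially many bits in polynomial time. We have $\sum_\sigma|W(\sigma)/W(\sigma_*)|\le2^{\mathrm{poly}}$ and $|\ell|\le\|u\|\|v\|=O(q)$. Moreover, $\E[e^{\ii\ell}\mid Y]$ is $\sqrt q$-Lipschitz in $u$. We may therefore round $u$ to polynomially many bits and truncate the left side of \eqref{sum} at polynomial $k$, while changing the computed count by less than $1/2$. Rounding to the nearest integer gives the number of perfect matchings, which proves (b). \qed

\end{document}
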